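# On the Complexity of Bounded ILP-Consistency with Fixed Headless Negative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set $E^-$ of function-free ground Horn clauses without head. The input consists of a set $E^+$ of function-free ground Horn clauses and an integer $k$ in unary. We ask whether some function-free Horn clause with at most $k$ literals subsumes every member of $E^+$ and no member of $E^-$. We prove that, for every such $E^-$, this problem is in **P**, **NP**-complete, or $\Sigma_2^P$-complete, and that the applicable case can be computed from $E^-$. The first boundary is a gap in the number of candidate hypotheses, which is either polynomial in $k$ or at least $2^{\Omega(k^{1/3})}$. The second is the algebraic boundary between tractable and hard subsumption tests.

## 1 Introduction

Gottlob, Leone, and Scarcello [10] proved that the bounded consistency problem of inductive logic programming (ILP) is $\Sigma_2^P$-complete for function-free Horn clauses. They explain this by two sources of complexity: a *choice* among exponentially many clauses, and a co-**NP**-hard *check* of the chosen clause. Their reduction produces both sources by means of negative examples, which are headless clauses that grow with the input formula.

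In this paper we ask whether that explanation is an exact account of the problem. *Which negative examples give rise to which source, and do the two sources determine the complexity?* To make the question precise, we fix a finite set $E^-$ of headless negative examples and let the positive examples and the size bound vary.

Call a clause *critical* if it subsumes no negative example, but subsumes one as soon as a literal is deleted or a variable is split in two. A learner never needs other candidates. We obtain the following answers for every such $E^-$.

- **The choice source is all or nothing.** The number of critical clauses with at most $k$ literals is either polynomial or at least $2^{\Omega(k^{1/3})}$. In the first case the problem is in **P**. In particular, subsumption of the arbitrary positive examples becomes tractable as well. In the second case the problem is **NP**-hard.
- **The checking source never occurs alone.** If a non-redundant negative example satisfies the algebraic hardness condition of constraint satisfaction, then the choice source is present too, and the problem is $\Sigma_2^P$-complete. Otherwise the problem is in **NP**.
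- **The classification is effective.** An algorithm determines from $E^-$ which of the three cases holds.

The main work lies in the first item. Exponentially many candidates do not by themselves imply hardness, and polynomially many do not by themselves imply tractability. Moreover, unlike the boundary for constraint satisfaction, this boundary is not determined by polymorphisms.

## 2 Preliminaries and Previous Results

### 2.1 Inductive Logic Programming

As in [10], there is no background knowledge, and hypotheses contain neither function symbols nor constants. We write $C\to D$ if $C\vartheta\subseteq D$ for some substitution $\vartheta$. When $C$ is ground, its constants are read as variables.

Throughout, $E^-$ is a fixed finite nonempty set of headless ground clauses, each containing a constant. We may assume that $E^-$ is *reduced*: no member subsumes another, and each member is a *core*, i.e., all its maps to itself are automorphisms. Reducing $E^-$ does not change which clauses subsume some member. Let $m=|E^-|$, and let $d$ be the total number of constants in $E^-$.

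**Definition 1.** $\mathrm{BC}(E^-)$ is the following problem. Given a set $E^+$ of ground Horn clauses and $k$ in unary, decide whether some Horn clause with at most $k$ literals subsumes all of $E^+$ and nothing in $E^-$.

If all positive examples share a head predicate, or a body predicate absent from $E^-$, then one literal is a solution. Otherwise no solution contains such a literal. From now on, therefore, a *clause* is a conjunction of atoms over the predicates of $E^-$. Repeated literals are allowed and are counted in $|C|$.

**Definition 2.** A *refutation* is a clause that subsumes no member of $E^-$. A *weakening* of a clause is obtained by deleting literals and by *splitting* variables, i.e., distributing the occurrences of a variable among several new ones. A refutation is *critical* if no proper weakening is a refutation. We denote by $\gamma(k)$ the number of critical clauses with at most $k$ literals, up to isomorphism.

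Every refutation has a critical weakening. Hence every solvable instance has a critical solution. We use the following observation constantly.

**(R)** If $C$ is critical, $D$ is a refutation, and $h:D\to C$, then $h$ is onto. If also $|D|\le|C|$, then $h$ is an isomorphism.

Indeed, the image of $h$ is a refutation, so it is all of $C$. If $h$ is also injective on literals, then $D$ is a weakening of $C$.

Our running examples are

$$N_1=\ \leftarrow src(1)\wedge snk(0)\wedge e(0,0)\wedge e(0,1)\wedge e(1,1)$$

and the clause $N_2$ obtained by deleting $e(0,1)$. For $\{N_1\}$, the critical clauses are the directed $e$-paths from a $src$-variable to a $snk$-variable, so $\gamma$ is linear. For $\{N_2\}$, the edges of the path may be oriented arbitrarily, so $\gamma$ is exponential.

### 2.2 Pieces and Pumping

The *graph* of a clause has the variables and literals as nodes, and one edge for each occurrence of a variable in a literal. Degree, distance, components, girth, and treewidth refer to this graph. Weakenings of clauses of bounded degree and treewidth again have bounded degree and treewidth.

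A *piece* is a set of literals with a tuple of *boundary* variables, which includes all variables shared with the rest of the clause. Unless specified otherwise, it includes only those. The other variables are *interior*. A piece *admits* an assignment of its boundary into $N\in E^-$ if the assignment extends to a map of the piece into $N$. For $b$ boundary variables there are at most $\kappa(b)=md^b$ assignments.

The *bridges* of a piece are the classes of literals connected through interior variables. In an inclusion-minimal refutation, a piece with $b$ boundary variables has at most $\kappa(b)$ bridges, because each bridge rejects an assignment that all the others admit. In particular, a critical clause has at most $m$ components.

We use monadic second-order logic (MSO) on the graph, labelled with predicates and argument positions. Criticality is MSO-definable. The *type* of a piece is its MSO theory up to a quantifier rank large enough for the properties under discussion. The following facts are standard [7].

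- For a given rank and boundary size there are finitely many types. Replacing a piece by one of the same type preserves the type of the whole.
- Thus, if two nested pieces have the same type, their difference can be repeated any number of times. We call this *pumping*.
- Suppose a tree decomposition has bounded width, and sufficiently many disjoint sets of literals each lie in one bag. Then there are nested pieces of the same type, with bounded boundaries, that cut none of these sets and whose difference contains one of them.
- On bounded treewidth, MSO satisfiability is decidable, and MSO optimisation and subsumption take polynomial time.

### 2.3 Constraint Satisfaction

Let $N$ be a core. A relation is *definable* if it is primitive positive definable from $N$, equality, and constants. A *WNU* of $N$ is a polymorphism $w$, of arity at least two, with $w(y,x,\dots,x)=\dots=w(x,\dots,x,y)$. We rely on the following results.

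**(A)** [3, 4, 21, 22] If $N$ has a WNU, then $C\to N$ is decidable in polynomial time. Otherwise there is a map $\pi$ from a set of constants of $N$ onto $\{0,1\}$ such that the preimage of every Boolean relation is definable.

**(B)** [2, 22] Either $N$ has bounded width, or $N$ *counts*. The latter means that there is a map $\pi$ from a set of constants onto a nontrivial finite abelian group such that the preimage of every equation $\pm x_1\pm\dots\pm x_j=c$ is definable. By (A), a core without a WNU counts.

**(C)** [14, Theorem 3.3] Let $N$ have bounded width. Restrict each variable $x$ of a clause to a nonempty definable set $A_x$. Then the clause maps to $N$ provided that:

- each restricted literal projects onto $A_x$ at each of its variables $x$; and
- for each closed walk at $x$ and each $a\in A_x$, the path obtained by unrolling the walk has a restricted solution with both ends equal to $a$.

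**(D)** [9] For every refutation $C$ and every $g$, some refutation of girth greater than $g$ subsumes $C$.

**(E)** [1, 9] Over each nontrivial finite abelian group and for each $j$, there is an unsolvable system of equations, with one or three variables each, that is *$j$-consistent*. That is, it has a nonempty family of partial solutions on at most $j$ variables, closed under restriction, in which every member on fewer than $j$ variables extends to any further variable.

We eliminate constants from definitions in the usual way [4]. A *frame* $\bar z$ has one variable $z_a$ for each constant $a$ of $N$, and $N(\bar z)$ is the corresponding copy of $N$. Every map of $N(\bar z)$ into $N$ is an automorphism, so after composing with its inverse we may assume that $z_a\mapsto a$. An atom $y=a$ can then be replaced by $N(\bar z)$ with $y$ in place of $z_a$. Other equalities are removed by substitution, since no relation that we use forces two of its coordinates to be equal. We call the resulting clause the *gadget* of the relation.

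### 2.4 Complexity Results in ILP

The closest result is the $\Sigma_2^P$-completeness theorem of [10], where $E^-$ is part of the input. Without a size bound the problem is co-NEXPTIME-complete [5, 20]. **NP**-hardness for restricted hypothesis languages goes back to [12, 13] and is sharpened in [6]. Guarded hypotheses give an **NP**-complete problem, which becomes polynomial if no signed predicate repeats within a positive example [8]. These results restrict hypotheses or positive examples. They do not classify negative examples.

With one positive example, our problem asks for a small unsatisfiable subinstance. That problem is $\Sigma_2^P$-complete for propositional formulae [17], and its parameterized complexity is studied in [11]. Obstructions that are minimal under deletion are used in [16] to study finite duality. We also require minimality under splitting, which corresponds to the choice of variable identities in the template problem of [10].

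## 3 The Bounded Problem with Fixed Negative Examples

### 3.1 The Choice Source

**Definition 3.** $E^-$ is *wild* if there are numbers $t,b$ and an MSO formula $\varphi(X)$, on sets of literals, with the following property. For every $n$, there is a critical clause of treewidth at most $t$ whose $\varphi$-sets are pairwise disjoint, and $n$ of these sets each have at least $n$ literals and at most $b$ boundary variables. Otherwise $E^-$ is *tame*.

For instance, $\{N_2\}$ is wild: let $\varphi$ select the maximal runs of equally oriented edges.

**Lemma 4.** *If $E^-$ is wild, then $\mathrm{BC}(E^-)$ is **NP**-hard and $\gamma(k)\ge2^{\Omega(k^{1/3})}$.*

PROOF. We reduce from 3SAT with $n$ variables, where $n$ is large. We build $2^n$ critical clauses of equal size and superimpose them without creating a cheaper refutation.

*Slots.* By the bound on bridges, we may replace the $\varphi$-sets by their bridges. As there are finitely many types, we may also assume that the large sets of Definition 3 all have one type $\tau$. Pumping one of them gives bridges $K_1,K_2,\dots$ of type $\tau$ and bounded treewidth, whose sizes are strictly increasing and linear in the index.

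In a witness with sufficiently many large sets, replace each of them by $K_1$. Contracting a bridge does not increase treewidth, so the new clause has a decomposition of bounded width in which each copy of $K_1$ lies in a bag. Colour the literals and interior variables of these copies red. The following is an MSO sentence:

> The clause is critical, its $\varphi$-sets are disjoint, and the literals of each red component form a $\varphi$-set.

We can therefore pump a piece $Z$ containing a red copy while preserving this sentence. Any block of consecutive copies of $Z$ has at most $b'$ boundary variables, for a constant $b'$.

Let $J$ be a constant, fixed below. A block of $J\kappa(b')$ copies of $Z$ has a bridge containing $J$ red copies of $K_1$. Among $nm$ such bridges, $n$ lie in one component. We obtain a critical clause $F$ of size $O(n)$ with $n$ disjoint *slots* in one component. Each slot is a bridge with at most $b'$ boundary variables and with $J$ designated copies of $K_1$.

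*Two versions of each slot.* For a $J$-element subset $A$ of

$$\{|F|+(i-1)n+1,\ \dots,\ |F|+in\},$$

let $Y_i(A)$ be slot $i$ with its designated copies replaced by the $K_x$, $x\in A$. It is a bridge of size $O(n^2)$. Its *profile* records its size and, for each set $\mathcal R$ of boundary assignments, the least size of a subclause admitting only assignments in $\mathcal R$ (possibly $\infty$).

There are $O(n^e)$ profiles, where $e=2(2^{\kappa(b')}+1)$ does not depend on $J$. Put $J=e+1$. Then two different sets $A$ give versions $Y_i^0,Y_i^1$ with the same profile. They can be found in polynomial time, since the treewidth is bounded.

For $w\in\{0,1\}^n$, let $C_w$ have version $Y_i^{w_i}$ in slot $i$. All $C_w$ are critical and have the same size $k=O(n^3)$. The $\varphi$-sets of $C_w$ with more than $|F|$ literals are exactly the inserted $K_x$, and their sizes determine $w$. So the $C_w$ are pairwise non-isomorphic, which proves the bound on $\gamma$.

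Let $L$ contain both versions of every slot, sharing only their boundary.

*Fact. Every refutation $L'\subseteq L$ with at most $k$ literals is some $C_w$.*

In each slot, replace $L'\cap Y_i^1$ by a fresh copy of a subclause of $Y_i^0$ that is no larger and admits no further assignments. This is possible because the profiles agree. The result is a refutation with at most $k$ literals that maps to $C_{0\dots0}$. By (R), this map is an isomorphism.

Thus $L'$ contains everything outside the slots. Moreover, $L'\cap Y_i^0$ and the fresh copy partition $Y_i^0$ without sharing an interior variable. As $Y_i^0$ is a bridge, one of the two is all of it. In the second case $|L'\cap Y_i^1|\ge|Y_i^0|=|Y_i^1|$. Hence $L'$ contains some $C_w$, and equals it by size. This proves the Fact.

*The reduction.* Let $L_{i,a}$ be $L$ with only version $a$ in slot $i$. For each disjunction of the formula, take as a positive example the grounded disjoint union of the $L_{i,a}$ for its literals "$w_i=a$". The size bound is $k$. We claim that the formula is satisfiable if and only if there is a solution.

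*Only if part.* If $w$ satisfies the formula, then $C_w$ is a solution.

*If part.* Let $C$ be a solution. Map it into a positive example, and then fold the summands onto $L$. By the Fact and (R), the composite is an isomorphism onto some $C_w$. Since the $C_w$ are non-isomorphic, $w$ is the same for all positive examples. The component containing the slots is mapped into a single summand $L_{i,a}$, so $w_i=a$. Hence $w$ satisfies every disjunction. □

### 3.2 The Checking Source

**Lemma 5.** *If some $N\in E^-$ counts, then $E^-$ is wild.*

PROOF. Let $\pi$ map onto the group $\Gamma$, and fix $\hat c\in\pi^{-1}(c)$ for each $c\in\Gamma$.

A *block* has left boundary $(x,\bar z)$ and right boundary $(x',\bar z')$. It contains the gadgets of a system of equations. It also contains all literals obtained from literals of $N$ by replacing each occurrence of a constant $a$ by either $z_a$ or $z'_a$. These literals force $\bar z=\bar z'$, because two automorphisms that differ in at most one place are equal.

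A *chain* is a sequence of blocks, preceded by the gadget of $x=0$ and followed by that of $x'=g$, for some $g\in\Gamma$. Let $U$ be the block with equations $x'-x-o=0$ and $o=0$. Let $t_0$ bound the treewidth of all weakenings of chains of $U$-blocks.

By (E), choose a minimal unsolvable $3(t_0+1)$-consistent system, and one of its equations $\lambda=c$. On the solutions of the other equations, $\lambda$ ranges over a coset $c'+\Gamma_0$ that does not contain $c$. Let $V$ be the block of this system with $\lambda=c$ replaced by $\lambda-x'+x=c'$. It expresses $x'-x\in\Gamma_0$. Put $g=c-c'\notin\Gamma_0$. Then no chain of $U$-blocks and $V$-blocks subsumes $N$. Such a chain contains a copy of $N$, so it is a refutation.

*Fact. In every refuting weakening of such a chain, each $V$-block retains treewidth greater than $t_0$.*

Suppose that one block does not. Send all frames to the identity. Solve the blocks to its left with $x=x'=\hat0$, and those to its right with $x=x'=\hat g$. With these boundary values, the remaining block encodes the chosen consistent system.

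Fix an extension to each gadget for each solution of its equation. Each node of the weakened block then depends on at most three variables of the system. Traverse a tree decomposition of width at most $t_0$. In each bag, keep a member of the consistent family on the variables associated with its nodes, restricting and extending it when passing to the next bag. This gives every node a fixed value and satisfies every literal, a contradiction. The Fact follows.

Take a critical weakening of the chain $(U^aV^{a_0})^nU^a$. Cuts between blocks have bounded size, so for a large constant $a_0$ each run of $V$-blocks contains two cuts whose prefixes have the same type. Repeat the segment $W$ between them $\ell$ times, in each run. The result is critical and has bounded treewidth. The segments $W$ come from a finite set independent of $a$ and $n$.

*Mark* a literal if it lies in a connected subclause with at most $s$ literals and treewidth greater than $t_0$. By periodicity, we can choose $s$ so that, in each two-way infinite repetition of a segment $W$, the marked literals are exactly those in components of treewidth greater than $t_0$. By the Fact, each copy of $W$ contains a marked literal.

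Take $a>4s$. Each marked literal lies within $s$ blocks of a run of $V$-blocks, so marked literals belonging to different runs share no variable. Those belonging to one run number at least $\ell$. They share variables with unmarked literals only within bounded distance, counted in blocks, of the two ends of $W^\ell$. Hence they have at most $b$ boundary variables, for a constant $b$, and form at most $b+m$ components.

Put $\ell=n(b+m)$, and let $\varphi$ select the components of the set of marked literals. This witnesses wildness. □

The next proof uses the familiar device of two selectors per existential variable [10, 17].

**Lemma 6.** *If some $N\in E^-$ has no WNU, then $\mathrm{BC}(E^-)$ is $\Sigma_2^P$-hard, even with one positive example.*

PROOF. Let $\Phi=\exists x_1\dots x_n\forall\bar y\,\psi$. Construct a 3CNF formula $\Psi$ containing *selectors* $p_i,p_i'$, such that an assignment to the selectors extends to a model exactly when one of the following holds:

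- $p_i=p_i'=0$ for some $i$;
- $\psi$ can be falsified with $x_i$ true whenever $p_i=1$, and false whenever $p_i'=1$.

Then $\Phi$ is valid if and only if $\Psi$ can be made unsatisfiable by setting at most $n$ selectors to 1. Using (A), let $T$ consist of $N(\bar z)$ and the gadgets of $\Psi$. Put $\ell=|T|$.

Consider the gadgets of $u_1,\ u_1\Rightarrow u_2,\ \dots,\ u_\ell\Rightarrow p$, with the frame fixed to the identity. Let $K$ be an inclusion-minimal subclause that admits for $p$ no value in $\pi^{-1}(0)$. It can be computed greedily in polynomial time, because the treewidth is bounded. It meets all $\ell+1$ gadgets, so $|K|>\ell$. Every subclause of $K$ admits a value in $\pi^{-1}(1)$, and every proper subclause also admits one in $\pi^{-1}(0)$.

The positive example consists of $T$ and one copy of $K$ for each selector, all using the frame $\bar z$. By minimality, every literal of $K$ contains a variable outside the frame, so the copies share no literal. Put $k=n|K|+\ell<(n+1)|K|$.

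If $\Phi$ is valid, then $T$ together with $n$ suitable copies does not subsume $N$. It contains $N(\bar z)$, so it is a solution.

Conversely, the image of a solution is a refutation containing at most $n$ complete copies of $K$. Suppose $\Psi$ had a model setting the corresponding selectors to 1. We could give each selector a value of the right $\pi$-class admitted by what remains of its copy, and extend this assignment over $T$. The image would then subsume $N$. So there is no such model, and $\Phi$ is valid. □

### 3.3 The Absence of Both Sources

Throughout this subsection, $E^-$ is tame. By Lemma 5 and (B), all its members have bounded width. "Bounded" means bounded in terms of $E^-$ and any explicitly fixed parameter.

Let $\beta\in\mathbb N\cup\{\infty\}$. The *$\beta$-spine* of a graph results from $\beta$ rounds of deleting all nodes of degree one whose neighbour has degree at least two. The deleted nodes form trees of height at most $\beta$ hanging from the spine. A *$\beta$-fork* is a node of degree at least three in the spine. For finite $\beta$, this means that three of its edges start non-backtracking walks of length $\beta+1$.

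A *$\beta$-thread* is a component of the graph without its $\beta$-forks. Threads are disjoint, MSO-definable, and joined to forks by at most two edges each. Tameness therefore gives:

**(T)** For all $t$ and $\beta$ there is an $n$ such that no critical clause of treewidth at most $t$ has $n$ $\beta$-threads with at least $n$ nodes each.

Our task is to remove the assumption on treewidth. We first unfold an arbitrary critical clause into a thin one.

**Lemma 7.** *There are finite constants $\beta,\Delta,R$ such that, for every critical $C$, there are a refutation $D$, a map $h:D\to C$, and a subgraph $S$ of $D$ with the following properties.*

1. *$D$ has degree at most $\Delta$ and consists of $S$ and trees of height at most $\beta$ hanging from $S$. The graph $S$ has at most $m$ components and at most $R$ nodes of degree other than two.*
2. *Each variable of $C$ has at most $R$ preimages in $S$.*
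3. *For each variable $v$ of $C$, at most $R$ different trees, labelled by $h$, occur below the preimages of $v$ outside $S$.*

PROOF. *Fact a). There are constants $\Delta,t$ such that, for every $g$, some critical $D\to C$ has degree at most $\Delta$, treewidth at most $t$, and girth greater than $g$.*

By (D), take a refutation $L\to C$ of girth greater than $g$. A *cactus* is a connected clause of girth greater than $g$ in which each edge lies on at most one cycle. Let $N\in E^-$, and suppose that every cactus mapping to $L$ maps to $N$.

For a variable $x$ of $L$, let $A_x$ consist of the values admitted at the root by all rooted cacti mapping to $(L,x)$. Gluing finitely many of them at their roots gives one cactus $T_x$ defining $A_x$. So $A_x$ is nonempty and definable.

Attaching the $T_y$ to the variables of a single literal gives a cactus, and this proves the first condition of (C). For the second, consider a closed walk at $x$. If it is longer than $g$, unroll it into a cycle of fresh literals. Otherwise take its literals in $L$, which form a tree. In either case attach the $T_y$ to all variables. The resulting cactus admits each $a\in A_x$ at $x$, as required. Thus (C) gives $L\to N$, a contradiction.

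Hence a disjoint union of cacti mapping to $L$ is a refutation. Take an inclusion-minimal refutation inside it. This has treewidth at most two. It has bounded degree, since there are at most $\kappa(1)$ bridges at a variable and each contains at most two of its occurrences. Any critical weakening of it is a suitable $D$.

*Fact b). For a suitable constant $g$, the cycle rank of $D$ is bounded.*

Let $n_0$ be given by (T) for $t$ and $\infty$. Let $H$ be the multigraph whose vertices are the $\infty$-forks and whose edges are the spine paths between them. It has minimum degree at least three, and bounded degree and treewidth. Let $\nu$ be its number of vertices.

Fewer than $n_0$ edges of $H$ represent paths longer than $n_0+1$. Delete them. By repeatedly using small separators, we can delete at most $\nu/4$ further edges so that each component has at most $c$ vertices, where $c$ depends only on $t$ and $\Delta$. For $g=c(n_0+1)$, the remainder is a forest. Therefore $3\nu/2\le n_0+\nu/4+\nu$, so $\nu\le4n_0$. This bounds the cycle rank.

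*Fact c). For a suitable constant $\beta$, the $\beta$-spine $S$ of $D$ satisfies 1.*

Choose $\beta$ so that every branch of length $\beta$ in a hanging tree contains, below its top, two variables whose subtrees have the same type. In a component with a fork, every leaf of $S$ carries a tree of height $\beta$. Pump all these trees between such pairs of variables.

The result is critical and has treewidth at most $t$. Each pumped subtree consists of an arbitrarily long path with side trees of height less than $\beta$, so it contains no $\beta$-fork. A thread contains at most two of these pendant paths. By (T), the number of leaves of $S$ is bounded. The number of forks is at most the number of leaves plus twice the cycle rank, so it is bounded too.

*Fact d). We can also achieve 2 and 3.*

From now on $D$ need not remain critical. The graph $S$ is a union of boundedly many paths whose inner nodes have degree two. Let $y_1,y_2,\dots$ be the inner variables of such a path. Let $G_i$ be the piece from $y_1$ to $y_i$, including the trees at $y_i$ but not those at $y_1$.

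If $1<i<j$, $h(y_i)=h(y_j)$, and $G_i,G_j$ admit the same assignments, replace $G_j$ by $G_i$. This preserves 1, the map to $C$, and the property of being a refutation. When no such step is possible, 2 holds after enlarging $R$.

Finally, process the variables outside $S$ from the deepest upwards. Among those with the same depth, the same image, and subtrees admitting the same values, replace all subtrees by one representative. This gives 3. □

We fix this $\beta$, and from now on forks and threads refer to it.

**Lemma 8.** *For every $\Delta'$, critical clauses of degree at most $\Delta'$ have a bounded number of forks.*

PROOF. Suppose not. We restore many forks of $C$ inside $D$ while keeping the treewidth bounded, and contradict (T).

Let $n$ and $\ell$ be large. Take a critical $C$ of degree at most $\Delta'$ with very many forks at pairwise distance greater than $2\ell$. Let $D,h,S$ be as in Lemma 7. By properties 1 and 2 and the degree bound, each node of $C$ has boundedly many preimages. The *site* of one of these forks $f$ is the preimage of its ball of radius $\beta+3$. The sites are disjoint and have at most $M$ nodes each, where $M$ is independent of $n$ and $\ell$.

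*Selecting sites.* List the nodes of $S$ path by path, each followed by its hanging trees. In this order a bounded number of edges crosses every cut.

We select $n$ sites and sets $I_0\supset I_1\supset\dots\supset I_n$, each a union of at most $M$ intervals, such that the $i$-th site lies in $I_{i-1}\setminus I_i$. Start with all nodes as $I_0$. Given $I_{i-1}$, select any site inside it. Removing this site leaves at most $2M$ intervals. Every other site inside $I_{i-1}$ meets at most $M$ of them, and at least a fraction $4^{-M}$ of these sites meet the same ones. Let $I_i$ be the union of those intervals.

Reorder the nodes as $I_0\setminus I_1,\ I_1\setminus I_2,\ \dots,\ I_n$, keeping the old order within each layer. Every suffix is a union of at most $2M$ old intervals, so the cuts remain bounded.

*Restoring forks.* In each selected site, identify the variables with the same image. Then merge the copies of each literal of $C$ within distance $\beta+2$ of $f$. This gives a refutation $C'$ with $D\to C'\to C$. Each layer contains at most one selected site, so $C'$ has bounded cuts and bounded degree. A critical weakening $C''$ of $C'$ thus has treewidth bounded independently of $n$ and $\ell$.

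Each literal within distance $\beta+2$ of a selected $f$ has just one preimage in $C'$. By (R), that preimage survives in $C''$. A variable within distance $\beta+1$ of $f$ is not split in $C''$. Indeed, all its occurrences have unique preimages, so such a split would induce a proper splitting of $C$ to which $C''$ still maps. Hence each selected $f$ is a fork of $C''$.

*Counting threads.* Put $\rho=2\beta+4$. A fork of $C''$ whose image in $C$ is farther than $\rho$ from all selected forks comes from a fork of $D$, because its three walks meet no identified node. There are at most $R$ forks in $D$. So, for all but $R$ selected $f$, no fork of $C''$ has its image at a distance in $(\rho,\ell]$ from $f$.

For all but $m$ of these, the component of $f$ in $C''$ contains another selected fork. Follow a path from $f$ until its image first reaches distance $\ell$. The part after its last fork has at least $\ell-\rho$ nodes and lies in a thread adjacent to that fork. A thread is adjacent to at most two forks. Thus $C''$ has at least $(n-R-m)/2$ threads with at least $\ell-\rho$ nodes each, contradicting (T). □

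**Lemma 9.** *Critical clauses have bounded degree.*

PROOF. Let $C$ be critical, and let $D,h,S$ be as in Lemma 7. Write $\chi$ for the number of edges of a graph minus its number of nodes.

Call an edge of $C$ *special* if it is the image of an edge of $D$ other than one joining a variable outside $S$ to its parent. By properties 2 and 3, each variable has at most $s=2R\Delta$ special edges. Put

$$X=\sum_v\max(0,\deg v-s-1),$$

where $v$ ranges over the variables of $C$. It suffices to bound $X$.

*Fact a). $\chi(C)\ge X-m$.*

Keep all special edges, which include those of $h(S)$. For each node outside $h(S)$, choose a preimage of least depth and keep the image of the edge to its parent. For a literal this edge is special, and for a variable it is at most one additional edge. Since $h$ is onto, the kept edges connect every node to $h(S)$, which has at most $m$ components. At least $X$ edges were not kept, and the Fact follows.

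*Reducing the degree.* Let $q$ be a constant, fixed below. At each variable $v$, form $\lfloor\max(0,\deg v-s-1)/q\rfloor$ disjoint groups of $q$ non-special edges. Move each group to a new variable, and attach to that variable fresh copies of all the trees of $v$ from property 3.

The resulting clause $C^*$ has bounded degree and maps to $C$. It is a refutation, because $D$ maps to it. To see this, follow $h$ from $S$ down each hanging tree. Whenever the edge leading to a variable has been moved, send that variable to the new one and its subtree to the fresh copy. All other edges used are special and have not been moved.

Each group adds at most $c$ literals, with $c\ge1$ independent of $q$. Put $q=2c$. Then $|C^*|-|C|\le X/2$.

*Fact b). $\chi(C)\le X/2+O(1)$.*

Let $C^{**}$ be a critical weakening of $C^*$. By Lemma 8 it has boundedly many forks. Pruning preserves $\chi$, so $\chi(C^{**})$ is bounded.

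As long as two literals of $C^{**}$ have the same image in $C$, unify them and drop one. For arity $r$, this removes $r$ edges and at most $r+1$ nodes, so it increases $\chi$ by at most one. By (R), the process ends with $C$, after $|C^{**}|-|C|\le X/2$ steps. This proves Fact b).

The two facts together bound $X$. □

**Lemma 10.** *The critical clauses have bounded treewidth, and those with at most $k$ literals can be listed in time polynomial in $k$.*

PROOF. By Lemmas 8 and 9, critical clauses have bounded degree and boundedly many forks. Each therefore consists of boundedly many literals and boundedly many *words* over a finite alphabet of *links*. A link is a spine literal between two spine variables, with the trees hanging from the literal and from the second variable. In particular, the treewidth is bounded.

The words of a given type form a regular language. Replacing a word by another of the same type preserves criticality. Hence there are finitely many *patterns*, each a fixed clause with places for words of prescribed types, whose fillings are exactly the critical clauses.

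A regular language either has polynomial growth or contains $\alpha\{u,v\}^*\omega$ for some words $u\ne v$ of equal length [19]. Suppose the second case occurs in a pattern. Insert the word $\alpha(u^nv)^n\omega$ there, and fix the other words.

Put $p=2|u|$. Call a spine node *regular* if the spine within distance $2p$ of it is a path along which the labels and hanging trees repeat with period $p$. Away from the ends of the word, the nodes deep inside a run $u^n$ are regular, whereas the node between $u$ and a following $v$ is not. Let $\varphi$ select the literal sets of the components left after deleting all irregular spine nodes. We obtain $n-O(1)$ disjoint sets, each with $n-O(1)$ literals and at most two boundary variables. This contradicts tameness.

So all the languages have polynomial growth. Their words of length at most $k$, and hence all fillings of size at most $k$, can be listed in polynomial time. □

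### 3.4 The Classification

**Theorem 11.** *Let $E^-$ be a fixed, reduced, finite set of headless function-free ground clauses. Exactly one of the following holds.*

1. *$\gamma$ is polynomially bounded. Then $\mathrm{BC}(E^-)$ is in **P**.*
2. *$\gamma(k)\ge2^{\Omega(k^{1/3})}$, and every member of $E^-$ has a WNU. Then $\mathrm{BC}(E^-)$ is **NP**-complete.*
3. *$\gamma(k)\ge2^{\Omega(k^{1/3})}$, and some member of $E^-$ has no WNU. Then $\mathrm{BC}(E^-)$ is $\Sigma_2^P$-complete, even with one positive example.*

*In case 1, every member of $E^-$ has a WNU.*

PROOF. *Membership in **P**.* Suppose $E^-$ is tame. By Lemma 10, $\gamma$ is polynomially bounded, and we can list the critical clauses with at most $k$ literals. They have bounded treewidth, so each can be tested against $E^+$ in polynomial time. By Lemma 5 no member of $E^-$ counts, so every member has a WNU.

*Membership in **NP** and in $\Sigma_2^P$.* Guess a clause with at most $k$ literals and its substitutions into the positive examples. If all members of $E^-$ have a WNU, then by (A) we can check in polynomial time that it is a refutation. In general this check is in co-**NP**.

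*Hardness.* If $E^-$ is wild, Lemma 4 gives the lower bound on $\gamma$ and **NP**-hardness. If some member has no WNU, Lemma 6 gives $\Sigma_2^P$-hardness. □

## 4 Further Complexity Results

The condition on $\gamma$ concerns infinitely many clauses. Nevertheless, it can be tested.

**Theorem 12.** *Given a finite set $E^-$ of headless function-free ground clauses, one can compute which case of Theorem 11 holds for its reduced form.*

PROOF. The reduced form is computable. The existence of a WNU and bounded width are decidable, since each is equivalent to the existence of polymorphisms of fixed arities satisfying fixed identities [15, 18]. It remains to semi-decide both wildness and tameness.

The proof of Lemma 4 uses a witness to Definition 3 for only one value of $n$, which is computable from $t,b,\varphi$. From that witness it constructs witnesses for all $n$, possibly with other parameters. We can therefore semi-decide wildness by enumerating $t,b,\varphi$ and clauses.

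For tameness, check bounded width and then follow Lemmas 7–9. They use tameness only through finitely many instances of (T). For each instance, search for a suitable $n$. Whether a given $n$ is suitable is an MSO satisfiability question on bounded treewidth, and so is decidable. All other constants are computable. Finally, compute the patterns of Lemma 10 and test their languages for polynomial growth [19].

If $E^-$ is tame, all searches terminate and all tests succeed. Conversely, if they do, then $\gamma$ is polynomially bounded, and $E^-$ is tame by Lemma 4. □

All three cases occur with a single negative example over the constants 0 and 1. The problem is in **P** for $N_1$ and **NP**-complete for $N_2$, although the two differ in one literal and both have a majority polymorphism. It is $\Sigma_2^P$-complete for

$$\leftarrow p(1,0,0)\wedge p(0,1,0)\wedge p(0,0,1),$$

which has no WNU.

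**Proposition 13.** *There are two headless ground clauses with the same constants and the same polymorphisms such that $\mathrm{BC}$ is in **P** for one and **NP**-complete for the other.*

PROOF. Add $e'(0,0)\wedge e'(0,1)\wedge e'(1,1)$ to $N_1$. The polymorphisms do not change. The critical clauses are now the directed paths from $src$ to $snk$ with arbitrary labels in $\{e,e'\}$, so case 2 of Theorem 11 applies. □

Two restrictions should be kept in mind. Lemma 4 uses an unbounded number of positive examples, and this is needed unless $\mathbf P=\mathbf{NP}$: for $N_2$ and one positive example, the problem is a shortest path problem. Also, we have not classified negative examples with heads. Head variables may have unbounded degree, and the arguments of Section 3.3 do not cover them.
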